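# Structured Outlier Identification for Robust PCA: The Optimal Angle Condition for Randomly Oriented Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menon and Kalyani separate clustered inliers from structured outliers in $\mathbb R^n$ when the angles within each cluster fall short of $\pi/2$ by about $\sqrt{6\ln N/n}$, where $N$ is the number of points. We determine how far this condition can be relaxed. The data consist of uniform unstructured outliers and of arbitrary clusters with internal angles at most $\theta_{\max}<\pi/2$, placed by independent uniformly random rotations. Let $K$ be the number of clusters plus the number of unstructured outliers. For small $\alpha$ with $\ln(K/\alpha)\le n$, we prove that $\cos\theta_{\max}$ of order $\sqrt{\ln(K/\alpha)/n}$ is necessary and sufficient to recover the partition with probability $1-\alpha$ in the worst case over clusters. The number of points in the clusters plays no role. The algorithm runs in polynomial time and needs only the data and $\alpha$. For two clusters with at least $2\log_2K+6$ points each, the threshold is exactly $\sqrt{2\ln K/n}$ as $K\to\infty$ with $\ln K=o(n)$. We also construct examples on which this algorithm succeeds and every threshold on the minimum angle fails with probability at least about one half.

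## I. Introduction

In the outlier model of robust PCA, the inlier columns of a data matrix lie in a low dimensional subspace, and the other columns must be removed before the subspace is estimated. An isolated outlier in high dimension is nearly orthogonal to the remaining data. Structured outliers are harder to find, because they resemble one another just as the inliers do.

Menon and Kalyani [1] treat both kinds with the threshold
$$\zeta=\frac\pi2-\frac{C_N}{\sqrt{n-2}},\qquad C_N\sim\sqrt{6\ln N}.$$
Their first stage, ROMA, removes the points whose minimum acute angle exceeds $\zeta$. Their second stage separates clustered inliers from structured outliers, provided that the two sets differ in size and have all internal angles below $\zeta$ [1, Lemma 10]. They observe in simulations that separation can persist beyond $\zeta$.

The factor $C_N$ comes from a union bound over pairs of points. The guarantee therefore weakens whenever a point is added to a cluster, and it is empty for large exponential $N$. We show that this dependence can be removed, and we find the optimal condition that replaces it.

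### A. Related work

Coherence Pursuit [2] and the leverage based methods of [4] have guarantees for outliers scattered randomly around a fixed direction. Their conditions limit the number of such outliers relative to the number of inliers. The sharp thresholds of [6], [7] also concern the ratio of inliers to outliers. These results do not need our angle assumption, so they are not directly comparable with ours.

The coherence threshold of [3] handles unstructured outliers and also depends on $N$. The parameter free clustering method of [5] compares distributions of angles and is analyzed under a Gaussian model for them. For arbitrary clusters of bounded diameter, the closest result we know is [1, Lemma 10]. We know of no earlier lower bound for that setting.

We borrow several ideas. Our first step is Hartigan's leader algorithm [8]. The intuition that the wider of two randomly placed sets dominates the narrower one comes from Gordon's min–max inequality [9], although we do not use that inequality. The pairwise independence of random angles is used in [1], [10]. Concentration on Stiefel manifolds is classical; see [13]. We prove a version with an asymptotically sharp constant, which may well be known.

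### B. Motivation and proposed approach

Beyond the range of a union bound, a point of one cluster can make a small angle with *every* point of another cluster. The angle constraint then no longer determines the partition. Our main observation is that, for any two clusters, such intrusions are likely in at most one direction. The direction can be learned by rotating suitable subsets of the data afresh.

The contributions are as follows, all under Assumption 1 below.

- **i.** An algorithm whose error bound does not involve the cluster sizes (Theorem 1), and a version that does not know $K$, $\theta_{\max}$ or any rank (Theorem 2).
- **ii.** A lower bound for all estimators (Theorem 3).
- **iii.** The resulting optimal order of $\cos\theta_{\max}$, with exact constants in three asymptotic regimes (Corollary 1).
- **iv.** Examples showing that retuning $\zeta$ in the minimum angle rule cannot give these results (Theorem 4).

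## II. Problem setup and notations

The data are unit vectors $x_1,\dots,x_N\in\mathbb R^n$, with $n\ge3$. We write $t_+=\max\{t,0\}$ and $\|\cdot\|_F$ for the Frobenius norm. A Haar matrix is uniform on the orthogonal group $O(n)$.

**Definition 1.** Two points are *close at level $\tau$* if their inner product is at least $\tau$. We denote by $\psi(\tau)$ the probability that a uniform unit vector is close to a fixed one.

For $\tau\ge0$ we have $\psi(\tau)\le e^{-n\tau^2/2}$ [11, Lemma 2.2]. The inner product has density $c_n(1-s^2)^{(n-3)/2}$ with $c_n\ge c\sqrt n$, for an absolute constant $c>0$. Integrating over an interval of length $n^{-1/2}$ gives
$$\psi(\tau)\ge c\big(1-(\tau+n^{-1/2})^2\big)^{(n-3)/2}\qquad\text{if }\tau+n^{-1/2}<1. \tag{1}$$
In particular,
$$\psi(\tau)=e^{-(1+o(1))n\tau^2/2}\qquad\text{if }\tau\to0\text{ and }\tau\sqrt n\to\infty. \tag{2}$$

**Assumption 1.** The data consist of $L\ge1$ clusters $X_j=R_jB_j$ and $K-L$ unstructured outliers, where $K\ge2$.

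- Each $B_j$ is an arbitrary fixed family of at least two unit vectors, with repetitions allowed. Its pairwise inner products are at least $\mu=\cos\theta_{\max}>0$.
- The $R_j$ are Haar matrices and the unstructured outliers are uniform on the sphere. All of these are independent.
- The order of the columns is arbitrary, unknown, and fixed before the random choices.

The case $L=2$ is called the *mixed model*. It has clustered inliers, structured outliers and unstructured outliers, as in Assumptions 2 and 3 and Section V-D of [1]. The Haar rotation makes precise the random relative position used in [1, Lemma 12]. Our algorithms are rotation invariant in law, so one cluster may also be left unrotated.

Let $r\ge1$ be such that all clusters but at most one span at most $r$ dimensions. In robust PCA, $r$ can be taken as the inlier rank. Put
$$d=\max\Big\{n-r-1,\ \frac{n-2}2\Big\},\qquad \delta(\tau)=\exp\Big(-\tfrac12\big(\tau\sqrt d-7\big)_+^2\Big). \tag{3}$$
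Note that $\psi(\tau)\le e^{-n\tau^2/2}\le\delta(\tau)$.

**Definition 2.** An estimator achieves *exact recovery* if it outputs the $L$ clusters, in any order, and the set of unstructured outliers.

Assumption 1 is symmetric in the clusters, so naming the inlier cluster requires a further convention. After exact recovery, either convention of [1] can be applied: smaller rank or smaller angles.

## III. Algorithm and features

### A. Basic principle and description

We first pick one representative, called a head, from each cluster. The points close to exactly one head form its core. A point that is close to all of several cores is ambiguous. We give it to the core that intrudes more on the others when the cores are rotated at random.

---

**Algorithm 1: Assignment by rotated cores**

**Input:** the data, a level $\tau>0$, and an integer $k\ge1$.

1. Scan the points in order. A point becomes a *head* if it is close to no earlier head.
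2. The *core* of a head is the set of points close to it and to no other head. Keep the cores with more than $k$ points. Call them $C_1,C_2,\dots$, in the order of their heads $y_1,y_2,\dots$.
3. Draw $M=\lceil4n\tau^2\rceil$ independent Haar matrices. For each such matrix $Q$ and each $j<l$, put $Q^{jl}=Q$ and $Q^{lj}=-Q^T$. For $j\ne l$, compute
$$I_Q(j,l)=\max_{b\in C_j}\ \min_{a\in C_l}\ \max\{\langle a,Q^{jl}b\rangle,\ \langle a,Q^{jl}y_j\rangle\}.$$
Say that $j$ *beats* $l$ if $I_Q(j,l)>I_Q(l,j)$ for more than $M/2$ of the matrices.
4. For each point $z$, let $J(z)=\{j: z\text{ is close to every point of }C_j\}$. If $J(z)$ is empty, declare $z$ an unstructured outlier. Otherwise assign $z$ to the member of $J(z)$ that beats all the others, or to any member if there is none.

---

The second inner product in Step 3 accounts for the points of $C_l$ that the rotated head would remove from that core.

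### B. Feature: Parameter free

The level and the size cutoff can be chosen from the data, given only the error probability $\alpha\in(0,1)$. Define
$$\tau_m=\sqrt{\frac2n\ln\frac{2^{m+3}m^2}\alpha},\qquad
T_{\rm any}(\kappa)=\Big(7+\sqrt{2\ln\frac{24\kappa^3}\alpha}\Big)\sqrt{\frac2{n-2}},$$
$$T_{\rm two}(\kappa)=\max\Big\{\sqrt{\frac2n\ln\frac{104\kappa}\alpha},\ \Big(7+\sqrt{2\ln\frac{64}\alpha}\Big)\sqrt{\frac2{n-2}}\Big\}.$$

---

**Algorithm 2: Parameter free version**

1. Find the first $m\ge1$ for which Step 1 of Algorithm 1, at level $\tau_m$, gives at most $2^m$ heads. Set $\hat K=2^{m+1}$.
2. Run Algorithm 1 in one of two forms:
   - **(a)** for any number of clusters, with $\tau=T_{\rm any}(\hat K)$ and $k=1$;
   - **(b)** for the mixed model, with $\tau=T_{\rm two}(\hat K)$ and $k=\log_2\hat K+1$.

---

### C. Feature: Simplicity

No optimization problem is solved. Algorithm 1 takes $O(M(N^2n+Nn^2+n^3))$ operations. In Algorithm 2 we have $M=O(\ln(\hat K/\alpha))$, and finding $\hat K$ takes at most $\lceil\log_2N\rceil$ scans of the Gram matrix.

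## IV. Theoretical analysis of the algorithm

Two lemmas justify Step 3. The first is a variant of the max–min inequality. It says that one of the two directions of intrusion always has a small value.

**Lemma 1.** *Let $(W_{ab})$ be a finite real matrix with a marked row $p$ and a marked column $q$. Put*
$$I=\max_b\min_a\max\{W_{ab},W_{aq}\},\qquad I'=\max_a\min_b\max\{-W_{ab},-W_{pb}\}.$$
*Then $\min\{I,I'\}\le|W_{pq}|$.*

*Proof.* Let $s=|W_{pq}|$, and suppose that $I>s$ and $I'>s$. Let $b$ and $a$ be the respective outer maximizers. Taking row $p$ in $I$ gives $W_{pb}>s$. Taking column $q$ in $I'$ gives $W_{aq}<-s$. Taking row $a$ in $I$ now gives $W_{ab}>s$. Finally, taking column $b$ in $I'$ gives $I'\le\max\{-W_{ab},-W_{pb}\}<-s$, a contradiction. ∎

With $W_{ab}=\langle a,Q^{jl}b\rangle$, the lemma yields
$$\min\{I_Q(j,l),I_Q(l,j)\}\le|\langle y_l,Q^{jl}y_j\rangle|. \tag{4}$$

The second lemma says that a direction which is often small is very rarely large.

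**Lemma 2.** *Let $A,S$ be finite nonempty families of unit vectors, and let $p,q$ be unit vectors. Suppose that $A$ or $S\cup\{q\}$ spans at most $r$ dimensions. For Haar $Q$, put*
$$h_S(Q)=\max_{b\in S}\min_{a\in A}\max\{\langle a,Qb\rangle,\langle a,Qq\rangle\}. \tag{5}$$
*If $\mathbb P(h_S(Q)\le|\langle p,Qq\rangle|)\ge1/4$, then $\mathbb P(h_S(Q)\ge\tau)\le\delta(\tau)$ for every $\tau>0$.*

The proof is in Appendix A.

### A. Guarantee at a given level

**Theorem 1.** *Under Assumption 1, let $0<\tau\le\mu$, and suppose that every cluster has at least $2k$ points. Then Algorithm 1 fails to achieve exact recovery with probability at most*
$$3L^2K\psi(\tau)+\frac{K\,(K\psi(\tau))^k}{k!}+2L^2\delta(\tau). \tag{6}$$

*Proof.* Write $\psi=\psi(\tau)$ and $\delta=\delta(\tau)$. Any two points of one cluster are close. Call the first point of a cluster its *leader*. Number the clusters in the order of their leaders $y_1,\dots,y_L$.

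Let $Z$ be the set of heads obtained by scanning the unstructured outliers alone. Put $Y=Z\cup\{y_1,\dots,y_L\}$ and define
$$C_j=\{x\in X_j:\ \langle x,y\rangle<\tau\text{ for all }y\in Y\setminus\{y_j\}\}.$$
The set $Y\setminus\{y_j\}$ has at most $K-1$ points and is independent of $R_j$.

*Step 1: heads and cores.* Consider three bad events.

- $E_1$: some leader is close to another leader or to an unstructured outlier. Its probability is at most $LK\psi$.
- $E_2$: $|C_j|\le|X_j|/2$ for some $j$. Each point of $X_j$ lies outside $C_j$ with probability at most $K\psi$. By Markov's inequality, $\mathbb P(E_2)\le2LK\psi$.
- $E_3$: some unstructured outlier is close to at least $k$ other unstructured outliers. Conditioning on that outlier gives $\mathbb P(E_3)\le K(K\psi)^k/k!$.

Suppose that none of them occurs. By induction along the scan, every leader is a head, no other cluster point is a head, and the unstructured heads are those in $Z$. So the set of heads is $Y$.

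A cluster point is close to its own leader, so it lies in no other head's core. An unstructured outlier is close to no leader. Hence the core of $y_j$ is $C_j$, and it has more than $k$ points. The core of a head in $Z$ contains only unstructured outliers, and at most $k$ of them. The kept cores are therefore exactly $C_1,\dots,C_L$.

Since $y_j\in C_j$, every unstructured outlier has $J(z)=\emptyset$. Every $z\in X_j$ has $j\in J(z)$. Thus an error requires, for some $j\ne l$, the following event:

$F_{jl}$: none of $E_1,E_2,E_3$ occurs, some point of $X_j$ is close to all of $C_l$, and $j$ does not beat $l$.

It remains to prove
$$\mathbb P(F_{jl})\le2K\psi+2\delta. \tag{7}$$
Summing (7) over ordered pairs and adding the three bounds above gives (6), because $3L+2L(L-1)\le3L^2$.

*Step 2: the intrusion event.* Condition on everything except $R=R_j$ and the matrices drawn by the algorithm. Then
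$$A=\{a\in X_l:\ \langle a,y\rangle<\tau\text{ for all }y\in Y\setminus\{y_j,y_l\}\}$$
is fixed. We may assume that $p=y_l$ belongs to $A$, since otherwise $E_1$ occurs. Write $B=B_j$ and $y_j=Rq$, and define $h_S$ by (5) for nonempty $S\subseteq B$. The rank condition of Lemma 2 holds for every such $S$.

We have $C_l=\{a\in A:\langle a,Rq\rangle<\tau\}$. If $Rb$ is close to all of $C_l$, then each $a\in A$ is close to $Rb$ or to $Rq$. Hence $F_{jl}$ implies $h_B(R)\ge\tau$.

Let $\beta$ be the Haar probability of $\{h_B\ge\tau\}$. If $\beta\le2\delta$, then (7) holds for this conditioning. Assume from now on that $\beta>2\delta$.

*Step 3: the core inherits the intrusion.* Let $\nu$ be the law of the first maximizer $b\in B$ in $h_B(Q)$, when $Q$ is Haar conditioned on $h_B(Q)\ge\tau$. This law does not depend on $R$.

Write $C_j=RS$, where $S=S(R)\subseteq B$. Each $b\in B$ lies outside $S$ with probability at most $K\psi$. By Markov's inequality, $\nu(S)\ge1/2$ except with probability at most $2K\psi$.

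Fix an $R$ with $\nu(S)\ge1/2$. Whenever the maximizer lies in $S$, we have $h_S(Q)=h_B(Q)$. So, for an independent Haar matrix $Q$,
$$\mathbb P(h_S(Q)\ge\tau)\ge\beta\,\nu(S)>\delta.$$
By Lemma 2, the set $D=\{Q:h_S(Q)\le|\langle p,Qq\rangle|\}$ has Haar probability less than $1/4$.

*Step 4: the comparison is won.* Since $C_l\subseteq A$, we have $I_Q(j,l)\ge h_S(Q^{jl}R)$. If $I_Q(j,l)\le I_Q(l,j)$, then (4) gives
$$h_S(Q^{jl}R)\le|\langle p,Q^{jl}Rq\rangle|,$$
that is, $Q^{jl}R\in D$.

Given $R$, the $M$ matrices $Q^{jl}R$ are independent and Haar. If $j$ does not beat $l$, at least half of them lie in $D$. By Hoeffding's inequality, this has probability at most $e^{-M/8}\le e^{-n\tau^2/2}\le\delta$. This proves (7). ∎

**Remark 1.** We have not optimized the constants. For $k=1$, Algorithm 1 also succeeds whenever the only close pairs lie within clusters. Its error is therefore also at most $\binom N2\psi(\tau)$, which is the type of bound used in [1].

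### B. Guarantee without parameter knowledge

**Theorem 2.** *Under Assumption 1, put $m^*=\lceil\log_2K\rceil$ and suppose that $\mu\ge\tau_{m^*}$.*

*(a) If $\mu\ge T_{\rm any}(4K)$, Algorithm 2(a) achieves exact recovery with probability at least $1-\alpha$.*

*(b) The same holds for Algorithm 2(b) if $L=2$, both clusters have at least $2\log_2K+6$ points, and $\mu\ge T_{\rm two}(4K)$.*

The proof is in Appendix B.

### C. Lower bound

**Theorem 3.** *Let $0<\mu<1$ and $K\ge2$. In each family below, every estimator fails with probability at least $\Lambda/(2+\Lambda)$ on some instance of Assumption 1. The estimator may be randomized and may know $K$ and $\mu$.*

*(a) The mixed model with clusters of rank at most 2, where $\Lambda=\max\{1,K-2\}\,\psi(\mu)$. For $K\ge3$, the cluster sizes may be any prescribed $N_1,N_2\ge2$. For $K=2$, they are $(N_1+1,N_2)$ or $(N_1,N_2+1)$. The bound also holds for the task of finding the inlier cluster when one inlier is revealed.*

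*(b) One cluster of two points and $K-1$ unstructured outliers, where $\Lambda=\binom K2\psi(\mu)$.*

*Proof.* Start with independent uniform unit vectors and a family $\mathcal E$ of pairs of them. Choose $e\in\mathcal E$ uniformly, and condition the pair $e$ to be close at level $\mu$. The three constructions are these.

- *Part (a), $K\ge3$.* The vectors are $u,v,z_1,\dots,z_{K-1}$, and $\mathcal E=\{\{u,z_i\}:i\le K-1\}$. Repeat $u$ exactly $N_1-1$ times and $v$ exactly $N_2$ times.
- *Part (a), $K=2$.* The vectors are $u,v,z$, and $\mathcal E=\{\{u,z\},\{v,z\}\}$. Repeat $u$ and $v$ respectively $N_1$ and $N_2$ times.
- *Part (b).* There are $K+1$ vectors, and $\mathcal E$ consists of all pairs.

Copies of a vector belong to one cluster, as do the two members of $e$. In (a), the inlier cluster is the one containing $u$, and we reveal which columns are copies of $u$ and of $v$.

Given $e$ and its inner product, the pair $e$ is a Haar rotation of a fixed pair. The data are therefore a mixture of instances of Assumption 1. Different choices of $e$ have different correct answers.

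The joint density of $e$ and the vectors is proportional to the indicator that $e$ is close. Given the data, $e$ is thus uniform among the $T$ close pairs of $\mathcal E$. Every estimator fails with probability at least $\mathbb E[1-1/T]$.

Given $e$, delete one of its members: the vector $z_i$ in the first construction, $u$ or $v$ in the second, and either member in the third. The remaining vectors are independent and uniform. Let $T'$ count the close pairs of $\mathcal E$ among them. Then $T\ge1+T'$ and $\mathbb ET'=\Lambda$.

The indicators of distinct pairs are pairwise independent, so $\mathbb ET'^2\le\Lambda+\Lambda^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[1-\frac1T\Big]\ge\mathbb E\frac{T'}{1+T'}\ge\frac{(\mathbb ET')^2}{\mathbb E[T'(1+T')]}\ge\frac\Lambda{2+\Lambda}.$$
Some instance in the mixture has at least this failure probability. ∎

### D. The optimal angle condition

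**Corollary 1.** *The following hold under Assumption 1. Impossibility refers to the worst case over clusters, and $\varepsilon\in(0,1)$ is fixed.*

*(a) There are absolute constants $c_1,C_1,\alpha_0>0$ with the following property whenever $\alpha\le\alpha_0$ and $\ln(K/\alpha)\le n$. Exact recovery with probability $1-\alpha$ is achieved by Algorithm 2(a) if $\mu\ge C_1\sqrt{\ln(K/\alpha)/n}$. It is impossible if $\mu\le c_1\sqrt{\ln(K/\alpha)/n}$.*

*(b) Consider the mixed model with cluster sizes at least $2\log_2K+6$, and let $K\to\infty$ with $\ln K=o(n)$. If $\mu\ge(1+\varepsilon)\sqrt{2\ln K/n}$, then for every fixed $\alpha$, Algorithm 2(b) eventually succeeds with probability at least $1-\alpha$. If $\mu\le(1-\varepsilon)\sqrt{2\ln K/n}$, the worst case failure probability of every estimator tends to 1.*

*(c) Allow up to $\sqrt K$ clusters of any sizes, and let $K\to\infty$ with $\ln K=o(n)$. If $\mu\ge(2+\varepsilon)\sqrt{\ln K/n}$, Algorithm 1 at that level, with $k=1$, succeeds with probability tending to 1. If $\mu\le(2-\varepsilon)\sqrt{\ln K/n}$, the worst case failure probability of every estimator tends to 1.*

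*(d) In the mixed model, fix $K$. Let $2\le r=o(n)$, $\mu\to0$ and $\mu\sqrt n\to\infty$. Then the minimax failure probability is $e^{-(1+o(1))n\mu^2/2}$, uniformly in the number of points $N\ge K+3$.*

*Proof.* (a) Sufficiency is Theorem 2(a). For necessity, take $c_1=1/4$ and $\alpha_0\le e^{-16}$. Then $n\ge16$ and $\mu+n^{-1/2}\le1/2$. By (1), for absolute constants $c,c'>0$,
$$\psi(\mu)\ge c\,e^{-(\mu\sqrt n+1)^2}\ge c'(\alpha/K)^{1/8}.$$
On the other hand, Theorem 3(a) has $\Lambda\ge K\psi(\mu)/3$, so failure probability at most $\alpha$ requires $\psi(\mu)\le12\alpha/K$. The two inequalities are incompatible when $\alpha_0$ is small enough.

(b) Both $\tau_{m^*}$ and $T_{\rm two}(4K)$ equal $(1+o(1))\sqrt{2\ln K/n}$, so Theorem 2(b) applies. Below the threshold, (2) gives $\Lambda\to\infty$ in Theorem 3(a).

(c) The bound (6) is at most $4K^2\psi(\tau)+2K\delta(\tau)$. This tends to zero because $d\ge(n-2)/2$. Below the threshold, (2) gives $\Lambda\to\infty$ in Theorem 3(b).

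(d) Here $d=(1-o(1))n$. Apply Theorem 1 with $\tau=\mu$ and $k=1$, and then Theorem 3(a) and (2). ∎

Consider the setting of [1, Lemma 10], where $K=2$. Vanishing error is possible as soon as $\sqrt n\cos\theta_{\max}\to\infty$, however many points there are. It is impossible when this quantity stays bounded. Part (a) also shows that a factor $\sqrt{\ln N}$ must return if one insists on error probability $1/N$.

### E. Limits of the minimum angle rule

ROMA scores a point $x$ by its smallest acute angle $q(x)$ to another point, and flags it when this score exceeds a threshold. Say that the score *fails* if some unstructured outlier scores no higher than some inlier. In that case no threshold flags the former and keeps the latter.

**Theorem 4.** *There are instances of the mixed model with $K=3$ as follows.*

*(a) For every $n\ge3$ and every $\theta_{\max}\in(\pi/3,\pi/2)$, the score fails with probability at least $1/2$.*

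*(b) Fix $\varepsilon\in(0,1)$. Let the number of structured outliers be $N_O\le n-1$, with $N_O\to\infty$, and let $0<\mu\le(1-\varepsilon)\sqrt{2\ln N_O/n}$. Then the score fails with probability at least $1/2-o(1)$.*

The proof is in Appendix C. On the same instances, Theorem 1 with $\tau=\mu$ and $k=1$ gives vanishing error whenever $\mu\sqrt n\to\infty$.

## V. Conclusion

For randomly oriented clusters with acute internal angles, the optimal angle condition depends on the number of independently placed objects and not on the number of points. A parameter free algorithm attains its order. In the mixed model it also attains the exact constant, under the conditions of Corollary 1(b).

The results have three limits.

- Inliers spread over the whole unit sphere of their subspace have obtuse angles, so they do not satisfy Assumption 1.
- The lower bound uses inliers that are not in general position. Noiseless inliers in general position carry extra information in their linear dependencies.
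- When both clusters have rank at least $n/2$, our error exponent in the regime of Corollary 1(d) is only half of the exponent in the lower bound. We do not know which is correct.

## Appendix A. Proof of Lemma 2

Write $h=h_S$. We first show that, for all $u\ge0$ and either sign,
$$\mathbb P\big(\pm(h-\mathbb Eh)\ge u\big)\le\exp\big(-\tfrac12(u\sqrt d-1)_+^2\big). \tag{8}$$

*Case $d=(n-2)/2$.* Give each component of $O(n)$ the geodesic metric induced by the Frobenius norm. Its Ricci curvature is $(n-2)/4$. Hence a $\lambda$-Lipschitz function exceeds its mean on that component by $u$ with probability at most $\exp(-(n-2)u^2/(8\lambda^2))$ [12, Section 4.4.2].

The operator norm of a skew-symmetric matrix is at most $1/\sqrt2$ times its Frobenius norm. So each function $\langle a,Qb\rangle$ is $1/\sqrt2$-Lipschitz, and so is $h$. Each tail about a component mean is thus at most $e^{-du^2/2}$.

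To compare the two component means, let $Q$ be uniform on one component. Let $\sigma=\mathrm{Id}-2vv^T$, where $v$ is an independent uniform unit vector. Then $Q\sigma$ is uniform on the other component. If $b$ is a maximizer in $h(Q)$, then
$$h(Q\sigma)\ge h(Q)-2\max\{|\langle v,b\rangle|,|\langle v,q\rangle|\}.$$
The maximum on the right has expectation at most $\sqrt{2/n}$. By symmetry, the two means differ by at most $2\sqrt{2/n}$. Each is therefore within $\sqrt{2/n}\le1/\sqrt d$ of $\mathbb Eh$, and (8) follows.

*Case $d=n-r-1>(n-2)/2$.* Let the columns of $U$ be an orthonormal basis of an $r$-dimensional space containing $S\cup\{q\}$ or $A$. Put $V=QU$ or $V=Q^TU$, respectively. Then $V$ is a uniform $n\times r$ matrix with orthonormal columns, and $h=f(V)$ for a function $f$ that is 1-Lipschitz in Frobenius norm. By mollification we may assume that $f$ is smooth.

Represent $V$ by the polar decomposition $G=VP$ of a standard Gaussian $n\times r$ matrix. The matrices $V$ and $P$ are independent. The inverse Wishart mean is $\mathbb EP^{-2}=\mathrm{Id}/(n-r-1)$.

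Let $\Gamma=\nabla f(V)$, let $\Gamma_\perp=(\mathrm{Id}-VV^T)\Gamma$, and let $\Theta$ be the skew-symmetric part of $V^T\Gamma$. The matrix $\tilde\Gamma=\Gamma_\perp+V\Theta$ depends only on $V$, and $\|\tilde\Gamma\|_F\le1$.

Choose coordinates in which $P=\mathrm{diag}(s_1,\dots,s_r)$. Differentiating $G=VP$ in a direction $H$ gives
$$\dot V=(\mathrm{Id}-VV^T)HP^{-1}+V\Omega,\qquad \Omega_{ij}=\frac{(V^TH)_{ij}-(V^TH)_{ji}}{s_i+s_j}.$$
Using $4/(s_i+s_j)^2\le(s_i^{-2}+s_j^{-2})/2$, we obtain
$$\|\nabla_Gf(V)\|_F^2=\|\Gamma_\perp P^{-1}\|_F^2+\sum_{i,j}\frac{4\Theta_{ij}^2}{(s_i+s_j)^2}\le\mathrm{tr}\big(\tilde\Gamma P^{-2}\tilde\Gamma^T\big).$$
The last expression does not depend on the choice of coordinates. Its conditional expectation given $V$ is at most $1/d$.

The function $G\mapsto f(V)$ is bounded, and it is smooth outside the rank deficient matrices, which have codimension at least 3. Its gradient is square integrable. The Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(g^2)\le2\,\mathbb E\|\nabla g\|^2$ therefore applies to $g=e^{tf(V)/2}$. Conditioning on $V$ gives
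$$\mathrm{Ent}(e^{tf})\le\frac{t^2}{2d}\,\mathbb Ee^{tf}\qquad\text{for all real }t.$$
Herbst's argument [12, Section 2.3] bounds each tail of $f$ by $e^{-du^2/2}$. This proves (8).

*Completion.* By Chebyshev's inequality, $\mathbb P(|\langle p,Qq\rangle|>\sqrt{8/n})\le1/8$. The hypothesis of the lemma then gives $\mathbb P(h\le\sqrt{8/n})\ge1/8$. The lower tail in (8) implies
$$\mathbb Eh\le\sqrt{\frac8n}+\frac{1+\sqrt{2\ln8}}{\sqrt d}<\frac6{\sqrt d}.$$
The upper tail in (8) now gives $\mathbb P(h\ge\tau)\le\delta(\tau)$. ∎

## Appendix B. Proof of Theorem 2

We first show that $K<\hat K<4K$ with probability at least $1-\alpha/2$. Regard each unstructured outlier as a cluster of one point, so that there are $K$ leaders.

For $m\le m^*$ we have $\tau_m\le\mu$, so each cluster contains at most one head. The search therefore stops by $m^*$, and $\hat K\le2^{m^*+1}<4K$.

Now let $s=2^{m+1}\le K$. The heads found before the $i$-th leader number at most $i-1$ and are independent of that leader. So it fails to be a head with probability at most $(i-1)\psi(\tau_m)$. The expected number of such failures among the first $s$ leaders is at most $s^2\psi(\tau_m)/2$.

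Stopping at $m$ requires at least $s/2$ failures. By Markov's inequality, this has probability at most
$$s\,\psi(\tau_m)\le\frac\alpha{4m^2}.$$
The sum over $m$ is less than $\alpha/2$, which proves the claim.

The interval $(K,4K)$ contains at most two powers of two. It suffices to show that, for each such fixed $\kappa$, Algorithm 1 with the parameters belonging to $\kappa$ fails with probability at most $\alpha/4$. In both parts the level is at most $\mu$, because $T_{\rm any}$ and $T_{\rm two}$ are nondecreasing.

(a) Since $L\le K<\kappa$ and $\psi\le\delta$, the bound (6) is at most $6\kappa^3\delta(\tau)$. By the definition of $T_{\rm any}$ and $d\ge(n-2)/2$, this is at most $\alpha/4$.

(b) Here $k=\log_2\kappa+1$, so $2k<2\log_2K+6$ and the size condition of Theorem 1 holds. Also $k!\ge2^{k-1}=\kappa>K$ and $K\psi(\tau)\le\alpha/104<1$. Hence (6) is at most
$$13K\psi(\tau)+8\delta(\tau)\le\frac\alpha8+\frac\alpha8.\qquad ∎$$

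## Appendix C. Proof of Theorem 4

Write $\theta=\theta_{\max}$. Let the inliers be copies of a vector $u$ together with one vector $s$ at angle $\theta$ from $u$. Let $w$ be the unstructured outlier. Denote the acute angle by $\phi$, and let $\Delta(x)$ be the smallest acute angle between $x$ and a structured outlier. Then
$$q(s)=\min\{\theta,\phi(s,w),\Delta(s)\},\qquad q(w)\le\min\{\phi(s,w),\Delta(w)\}.$$
Given the structured outliers, $\Delta(s)$ and $\Delta(w)$ are independent and identically distributed. If $\Delta(w)\le\Delta(s)$ and $\Delta(w)\le\theta$, then $q(w)\le q(s)$. The score therefore fails with probability at least
$$\tfrac12-\mathbb P(\Delta(w)>\theta).$$

(a) Put $\eta=3\theta/2-\pi/2>0$. Let the structured outliers be a finite $\eta$-net, in angular distance, of a cap of radius $\theta/2$, chosen inside the cap. Their mutual angles are at most $\theta$. One of $\pm w$ lies within $\pi/2$ of the centre of the cap. Hence $\Delta(w)\le\pi/2-\theta/2+\eta=\theta$ always.

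(b) Let the structured outliers be $o_i=\sqrt\mu\,e_0+\sqrt{1-\mu}\,e_i$ for $1\le i\le N_O$, where the $e_i$ are orthonormal. Their mutual inner products equal $\mu$, and $\mu\to0$. Write $w$ as a normalized Gaussian vector. The usual asymptotics for the maximum of independent Gaussians give
$$\max_i\langle w,o_i\rangle=(1+o(1))\sqrt{2\ln N_O/n}\qquad\text{in probability.}$$
This exceeds $\mu$ with probability tending to 1, so $\mathbb P(\Delta(w)>\theta)\to0$. ∎
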